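\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\title{\bf Sharp Bounds under a Cross-World Correlation Restriction with Multivalued Assignments, Treatments and Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article derives sharp bounds on average treatment effects (ATEs) under a restriction on the cross-world correlation of potential treatments. Tian, Liu, Liu and Wu solved this problem for a binary assignment, treatment and outcome, and left multivalued designs open. Under an upper limit on the average correlation, we characterize the identified set for any finite numbers of assignments and treatments and any bounded outcome, without enumerating principal strata. The characterization also covers fixed correlations and two-sided ranges whenever the assignment or the treatment is binary. For two assignments we obtain an explicit formula, valid for any number of treatments, whose binary case is their nine-term bound. For a binary treatment and outcome, an upper limit leads to a program in four unknowns, whatever the number $K$ of assignments. Two effects appear that binary designs cannot show. At zero correlation the identified interval has width $O(K^{-1/2})$, even where applying the binary theorem to every pair of assignments gives width one. With three assignments the identified sets need not be nested, and the interval can move from $[-1/3,0]$ to $[0,1/3]$ as the correlation grows.
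\end{abstract}

\section{Introduction}

When participants in an experiment do not follow their assignment, the assignment is an instrumental variable (IV) and the average treatment effect (ATE) is usually only bounded \citep{BP}. Ruling out defiers does not shorten the bounds \citep{Bai}. \citet{Tian} showed that an upper limit on the correlation $\rho$ between the two potential treatments can shorten them. Their Theorem~1 gives the sharp bounds at each $\rho$ when assignment, treatment and outcome are all binary. They name multivalued assignments and treatments as an open direction.

In this article we treat designs with $K$ assignments, $J$ treatments and a bounded outcome. The sensitivity parameter is an average of the pairwise correlations, and it equals theirs when $K=J=2$. In that case $\rho$ determines the shares of all four principal strata. In general there are $J^K$ strata and $\rho$ supplies one linear equation, so the shares must be optimized together with the outcome distributions.

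We make three contributions. First, we eliminate the strata (Theorem~\ref{t:general}). An upper limit on $\rho$ is equivalent to one explicit convex inequality on distributions that involve a single assignment at a time. For a fixed number of treatments and a discrete outcome, the sharp bounds then solve a linear program with $O(K)$ variables and constraints.

Second, we reduce the problem further in three families of designs. With two assignments, any number of treatments and any bounded outcome, we give the feasible correlations, the sharp bounds, and the exact threshold at which the bounds tighten (Theorem~\ref{t:two} and Proposition~\ref{p:threshold}). This contains Theorem~1 of \citet{Tian} and removes the monotonicity-compatibility condition from their threshold result. With a binary treatment and outcome, four unknowns suffice for every $K$ under an upper limit (Theorem~\ref{t:binary}). With a binary treatment and a known control outcome, two multipliers suffice for every $K$ and every bounded outcome (Theorem~\ref{t:known}).

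Third, we show that multivalued designs behave differently. The sharp interval can be shorter, by an unbounded factor, than the intersection of the binary bounds over all pairs of assignments (Proposition~\ref{p:gain}). Also, a lower limit on $\rho$ is uninformative when $K=2$, but it can exclude every negative value of the ATE when $K=3$ (Proposition~\ref{p:slide}).

Three lines of earlier work are closest. The first gives IV bounds without restrictions on compliance. \citet{RR14} allow many assignments, \citet{Kitagawa} allows general outcomes, and \citet{Song} characterize all categorical designs. \citet{Bou} show that sharp bounds, written as extrema of linear terms, need exponentially many terms in the number of outcome values.

The second restricts compliance. For $K=J=2$, fixing $\rho$ amounts to fixing the defier share. This was studied by \citet{RR10} for binary outcomes and by \citet{HLM} and \citet{Noack} for general outcomes; see also \citet{Yap}. The new content of Theorem~\ref{t:two} is therefore the case $J\ge3$. \citet{Duarte} treats general discrete sensitivity models by optimizing over principal strata. For a binary treatment, \citet{KMR} avoid strata by using one assignment at a time, and they incorporate upper bounds on how often judges disagree. We borrow their parametrization. Their restriction corresponds to a \emph{lower} limit on correlation, and we do not claim that side of Theorem~\ref{t:general} as new. The tightening found by \citet{Tian} comes from an \emph{upper} limit. There the pairwise Fr\'echet bounds cannot in general be attained together, since three binary decisions cannot all differ.

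The third supplies our tools. We use the rounding of fractional assignments \citep{Gandhi,Budish}, which for two treatments gives the Bernoulli sums that are minimal in convex order \citep[see][]{Cossette}. We also use the trimming argument of \citet{HM}. The idea that concordance limits the variance of a latent propensity appears, without instruments, in \citet{Knaeble}.

Section~\ref{s:setup} fixes notation and Section~\ref{s:main} states the results. Section~\ref{s:app} applies them to an experiment with three treatments, and Section~\ref{s:end} concludes. All proofs are in the Supplementary Material at the end.

\section{Setup}\label{s:setup}

Let $Z\in\{0,\dots,K-1\}$ be the assignment and $T\in\{0,\dots,J-1\}$ the treatment received, with $K,J\ge2$. The potential treatments are $T(z)$. The potential outcomes $Y(t,z)$ lie in known compact sets $\cY_t\subset\mathbb R$. We observe $Z$, $T=T(Z)$ and $Y=Y(T,Z)$.

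\begin{assumption}[Exclusion Restriction]\label{a1}
$Y(t,z)=Y(t)$ for all $t$ and $z$.
\end{assumption}

Write $W=(Y(0),\dots,Y(J-1))$.

\begin{assumption}[Random Assignment]\label{a2}
$Z$ is independent of $(W,T(0),\dots,T(K-1))$, and each assignment has positive probability.
\end{assumption}

Both assumptions are maintained throughout. For known constants $c_t$, the estimand is
\[
\tau=\sum_t c_t\,\E[Y(t)].
\]
The ATE of treatment 1 against treatment 0 has $c_1=1$, $c_0=-1$ and all other $c_t=0$. Put
\begin{gather*}
P_{zt}(B)=\Pr(Y\in B,T=t\mid Z=z),\qquad \lambda_{zt}=P_{zt}(\cY_t),\qquad \Lambda_t=\sum_z\lambda_{zt},\\
m_t=\max_{y\in\cY_t}c_ty,\qquad g_t(y)=m_t-c_ty\ge0 .
\end{gather*}
For binary outcomes, $p_{yt|z}=P_{zt}(\{y\})$. We write $x\wedge x'$ for a minimum and $x_+=\max\{x,0\}$.

A \emph{model} is a law of $(W,T(0),\dots,T(K-1))$ with $\Pr(Y(t)\in B,T(z)=t)=P_{zt}(B)$ for all $z,t,B$. Adjoining an independent $Z$ shows that models are exactly the latent laws compatible with the data and Assumptions~\ref{a1}--\ref{a2}. They form a convex, weakly compact set.

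\section{Partial Identification in Multivalued Designs}\label{s:main}

We define the correlation, characterize the identified set in general, and then specialize. The last subsection describes how the bounds depend on $\rho$ and $K$.

\subsection{Cross-World Correlation and Agreement}

Let $\sigma_z^2=1-\sum_t\lambda_{zt}^2$. The correlation between the indicator vectors of $T(z)$ and $T(z')$ is
\[
\rho_{zz'}=\frac{\Pr(T(z)=T(z'))-\sum_t\lambda_{zt}\lambda_{z't}}{\sigma_z\sigma_{z'}} .
\]
This is the multicategory coefficient of \citet{Gorodkin}, and it is Pearson's correlation when $J=2$. We average it over pairs with weights $\sigma_z\sigma_{z'}$. Precisely, let
\[
A=\sum_{z<z'}\Pr(T(z)=T(z')),\qquad A_0=\sum_{z<z'}\sum_t\lambda_{zt}\lambda_{z't},\qquad \gamma=\sum_{z<z'}\sigma_z\sigma_{z'} .
\]
We assume $\gamma>0$ and define
\begin{equation}\label{e:rho}
\rho=(A-A_0)/\gamma .
\end{equation}
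Since $A_0$ and $\gamma$ are identified, fixing $\rho$ fixes the expected number of agreeing pairs at $A(\rho)=A_0+\gamma\rho$. In a judge design, $A/\binom K2$ is the chance that two distinct judges, drawn uniformly, would decide a case alike. If $N_t=\#\{z:T(z)=t\}$, then
\begin{equation}\label{e:count}
A=\E\sum_t\binom{N_t}{2}.
\end{equation}

\begin{assumption}[Cross-World Correlation Restriction]\label{a3}
$\rho_l\le\rho\le\rho_u$, where $-\infty\le\rho_l\le\rho_u<\infty$ are given.
\end{assumption}

We call the case $\rho_l=-\infty$ an \emph{upper limit}. A value of $\rho$ is \emph{feasible} if some model has it. Both $\tau$ and $\rho$ are continuous and affine in the model, so the identified set at a feasible $\rho$ is an interval $[L_\tau(\rho),U_\tau(\rho)]$. Because $L_\tau=-U_{-\tau}$, formulas for upper bounds suffice. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
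\caption{Main Results}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
$K$ & $J$ & Outcome & Restriction & Sharp bounds\\
\midrule
2 & 2 & binary & any range & nine terms \citep{Tian}\\
any & any & bounded & upper limit & one convex constraint (Theorem~\ref{t:general})\\
any & 2 & bounded & any range & two convex constraints (Theorem~\ref{t:general})\\
2 & any & bounded & any range & trimming formula (Theorem~\ref{t:two})\\
any & 2 & binary & upper limit & four unknowns (Theorem~\ref{t:binary})\\
any & 2 & $Y(0)$ known & any range & two multipliers (Theorem~\ref{t:known})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Sharp Identified Set in a General Design}

Let $Q$ be a candidate law of $W$. A \emph{selection rule} for $Q$ is a family of Borel functions $e_{zt}\ge0$ of $W$ such that $\sum_te_{zt}=1$ and
\begin{equation}\label{e:rule}
\E_Q\big[e_{zt}(W)\,1\{Y(t)\in B\}\big]=P_{zt}(B)\qquad\text{for all }z,t,B.
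\end{equation}
It specifies $\Pr(T(z)=t\mid W)$ for each assignment separately. Put $n_t=\sum_ze_{zt}$, and let
\[
\psi(x)=\max_{j=0,\dots,K-1}\Big\{jx-\binom{j+1}2\Big\},\qquad 0\le x\le K,
\]
be the linear interpolation of $\binom x2$ between integers. Define
\[
A_-(Q,e)=\E_Q\sum_t\psi(n_t),\qquad A_+(Q,e)=\E_Q\sum_{z<z'}\sum_te_{zt}\wedge e_{z't}.
\]

\begin{theorem}[Sharp Identified Set]\label{t:general}
\leavevmode
\begin{enumerate}
\item[(a)] For all $K$ and $J$, $Q$ is the law of $W$ in a model with $\rho\le\rho_u$ if and only if it has a selection rule with $A_-(Q,e)\le A(\rho_u)$.
\item[(b)] If $K=2$ or $J=2$, then $Q$ is the law of $W$ in a model satisfying Assumption~\ref{a3} if and only if it has a selection rule with $A_-(Q,e)\le A(\rho_u)$ and $A_+(Q,e)\ge A(\rho_l)$.
\end{enumerate}
\end{theorem}

The theorem concerns the joint law of the potential outcomes. It therefore also gives sharp bounds on parameters such as $\Pr(Y(1)<Y(0))$.

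Suppose each outcome takes $M$ values, and use $Q(w)$ and $Q(w)e_{zt}(w)$ as unknowns. Then \eqref{e:rule} is linear, $A_-$ is a sum of maxima of linear functions, and $A_+$ is a sum of minima of linear functions. Part (a) becomes a linear program with $O(KJM^J)$ variables and constraints, and part (b) one with $O(K^2JM^J)$. The program over principal strata has $J^KM^J$ variables.

To interpret (a), write $\{x\}$ for the fractional part of $x$. We have $2\psi(x)=x^2-x+\{x\}(1-\{x\})$ and $\sum_t\Lambda_t^2=K-\sum_z\sigma_z^2+2A_0$. Hence $A_-(Q,e)\le A(\rho)$ says that
\begin{equation}\label{e:var}
\sum_t\Var_Q\Big(\frac{n_t}K\Big)+\frac1{K^2}\sum_t\E_Q\big[\{n_t\}(1-\{n_t\})\big]\le V(\rho):=\frac{\sum_z\sigma_z^2+2\gamma\rho}{K^2}.
\end{equation}
The first sum measures how well the potential outcomes predict treatment under a uniform assignment. The second term is at most $J/(4K^2)$. An upper limit on $\rho$ is thus a limit on the strength of confounding, with an exact correction for the integrality of $N_t$.

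Part (a) also settles the problem at a fixed correlation whenever the upper limit tightens the bound.

\begin{corollary}\label{c:fixed}
In any design, suppose that some model has $\rho\le r$, and that the sharp upper bound on $\tau$ under $\rho\le r$ is below the unrestricted one. Then $r$ is feasible and that bound equals $U_\tau(r)$.
\end{corollary}

\begin{remark}\label{r:limit}
Part (b) fails for $K=J=3$. Let the outcome be constant, and let the three potential treatments be uniform on $\{0,1\}$, $\{1,2\}$ and $\{0,2\}$. Then $A_+=3/2$. No unit can have three equal potential treatments, so every model has $A\le1$.
\end{remark}

\subsection{Sharp Bounds with Two Assignments}

Let $K=2$. Let $\omega_t=P_{0t}\wedge P_{1t}$ be the measure whose density is the smaller of the two densities, and let $\delta_t$ be its mass. Denote the decreasing rearrangement of $g_t$ under $\omega_t$ by
\[
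G_t(v)=\inf\{x\ge0:\omega_t(g_t>x)\le v\}.
\]
For a given $\rho$, put
\[
\ell_t=\tfrac12\big(\Lambda_t+A(\rho)-1\big)_+,\qquad R=A(\rho)-\sum_t\ell_t,\qquad b=\sum_t\Big\{m_t-\int g_t\,d(P_{0t}+P_{1t})\Big\}.
\]

\begin{theorem}[Sharp Bounds for Any Number of Treatments]\label{t:two}
Let $K=2$. A correlation $\rho$ is feasible if and only if $A_{\min}\le A(\rho)\le A_{\max}$, where
\[
A_{\min}=\max_t(\Lambda_t-1)_+,\qquad A_{\max}=\min\Big\{\sum_t\delta_t,\ \min_t(1-\Lambda_t+2\delta_t)\Big\}.
\]
At every feasible $\rho$,
\begin{equation}\label{e:two}
U_\tau(\rho)=b+\sum_t\int_0^{\ell_t}G_t(v)\,dv+\min_{\eta\ge0}\Big\{\eta R+\sum_t\int_{\ell_t}^{\delta_t}(G_t(v)-\eta)_+\,dv\Big\}.
\end{equation}
\end{theorem}

The formula is a trimming rule in two stages. A share $A(\rho)$ of units take the same treatment under both assignments. At least $\ell_t$ must take treatment $t$, and these receive the largest values of $g_t$ available in $\omega_t$. The remaining mass $R$ receives the largest values left, pooled across treatments. For a discrete outcome, evaluating \eqref{e:two} requires only sorting.

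\begin{corollary}[Binary Outcome]\label{c:nine}
Let $K=2$, let the outcome be binary, and let $\tau=\E[Y(1)-Y(0)]$. Put $o_0=p_{10|0}\wedge p_{10|1}$ and $o_1=p_{01|0}\wedge p_{01|1}$. For every $J$ and every feasible $\rho$,
\[
U_\tau(\rho)=1-\sum_{z=0}^1(p_{01|z}+p_{10|z})+\min\big\{o_0+o_1,\ (\ell_0\wedge o_0)+(\ell_1\wedge o_1)+R\big\}.
\]
\end{corollary}

When $J=2$, $\ell_0$ and $\ell_1$ are the shares of never-takers and always-takers, and $R=0$. Each $\ell_t\wedge o_t$ is a minimum of three numbers. Expanding their sum gives the nine terms of the upper bound in Theorem~1 of \citet{Tian}. Replacing $Y$ by $1-Y$ gives their lower bound.

\subsection{Sharp Bounds with Many Assignments}

Let $K$ be arbitrary and let treatment and outcome be binary. Order the observed cells $(y,t)$ as $(1,1),(0,0),(0,1),(1,0)$. Let $F_{iz}$ be the probability of the first $i$ cells under assignment $z$, so $F_{0z}=0$ and $F_{4z}=1$. Put $\bar F_i=K^{-1}\sum_zF_{iz}$, $D(\rho)=\binom K2-A(\rho)$, and
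\[
d(u,v)=\min_{j=0,\dots,K-1}\big\{(K-j)(K-j-1)u+j(j+1)v\big\}.
\]
For $\xi\in\mathbb R^4$, set $\xi_5=\xi_1+1$ and
\[
\theta_z^-(\xi)=\max_{1\le i\le4}(F_{i-1,z}-\xi_i),\qquad \theta_z^+(\xi)=\min_{1\le i\le4}(F_{iz}-\xi_i).
\]

\begin{theorem}[Sharp Bounds for a Binary Treatment and Outcome]\label{t:binary}
Under $\rho\le\rho_u$, the sharp identified set for the ATE consists of the values $\xi_2-\xi_1+\xi_3-\xi_4$ over all $\xi\in\mathbb R^4$ such that
\begin{gather}
\theta_z^-(\xi)\le\theta_z^+(\xi)\ \text{ for all }z,\qquad \sum_z\theta_z^-(\xi)\le0\le\sum_z\theta_z^+(\xi),\label{e:b1}\\
\sum_{i=1}^4d(\bar F_i-\xi_i,\ \xi_{i+1}-\bar F_i)\ge D(\rho_u).\label{e:b2}
\end{gather}
Under Assumption~\ref{a3}, the sharp set is obtained by requiring in addition numbers $\theta_z\in[\theta_z^-(\xi),\theta_z^+(\xi)]$ with $\sum_z\theta_z=0$ and
\begin{equation}\label{e:b3}
\sum_{z<z'}\sum_{i=1}^4|F_{iz}-F_{iz'}-\theta_z+\theta_{z'}|\le D(\rho_l).
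\end{equation}
\end{theorem}

Conditions \eqref{e:b1} describe the unrestricted model of \citet{RR14}. The upper limit adds only \eqref{e:b2}, whose left side uses the data through the pooled table alone.

In some designs the control outcome is known. For example, a detained defendant cannot commit pretrial misconduct. The other outcome can then be left general. Let $\mu=\sum_zP_{z1}$, let $h=\max_z dP_{z1}/d\mu\in[1/K,1]$, and put
\[
H(\rho)=\tfrac12\Big\{A(\rho)-\binom K2+(K-1)\Lambda_1\Big\}.
\]

\begin{theorem}[Sharp Bounds with a Known Control Outcome]\label{t:known}
Let $J=2$ and $\cY_0=\{0\}$. For every $K$ and every feasible $\rho$,
\[
U_\tau(\rho)=m_1-\sup_{\beta,\eta\ge0}\Big\{\int\frac{g_1(y)+\beta+\eta\,\psi(n(y))}{n(y)}\,\mu(dy)-\beta-\eta H(\rho)\Big\}.
\]
Here $n(y)=j(y)\wedge(1/h(y))$, and $j(y)$ is the least $j\in\{1,\dots,K-1\}$ with $\eta\binom{j+1}2\ge g_1(y)+\beta$, or $K$ if there is none.
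\end{theorem}

\subsection{Correlation Thresholds and the Number of Assignments}

With two assignments the bounds are monotone in $\rho$, and the point where they tighten is explicit. Put $o_t=\omega_t(g_t>0)$, which agrees with Corollary~\ref{c:nine}, and
\begin{equation}\label{e:Ao}
A^\circ=\max\Big\{\sum_to_t,\ \max_t\Big(\Lambda_t-1+2\sum_{u\ne t}o_u\Big)\Big\}.
\end{equation}

\begin{proposition}[Threshold with Two Assignments]\label{p:threshold}
Let $K=2$. The intervals $[L_\tau(\rho),U_\tau(\rho)]$ are nested and nondecreasing over feasible $\rho$. At a feasible $\rho$, $U_\tau(\rho)$ is strictly below the unrestricted sharp upper bound if and only if $A(\rho)<A^\circ\wedge A_{\max}$.
\end{proposition}

Under Assumption~\ref{a3}, one therefore evaluates Theorem~\ref{t:two} at the largest feasible correlation in $[\rho_l,\rho_u]$. The data need not be compatible with monotonicity.

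With more assignments, the same correlation can be much more informative. Suppose all $\Lambda_t>0$, and define the pooled as-treated contrast $\tau_{\rm pool}=\sum_tc_t\Lambda_t^{-1}\sum_z\int y\,dP_{zt}$.

\begin{proposition}[Gain over Pairwise Bounds]\label{p:gain}
\leavevmode
\begin{enumerate}
\item[(a)] If outcomes lie in $[0,1]$, every model with correlation $\rho$ satisfies
\[
|\tau-\tau_{\rm pool}|\le\frac12\Big\{V(\rho)\sum_t\frac{c_t^2}{(\Lambda_t/K)^2}\Big\}^{1/2},\qquad V(\rho)\le\frac1K+\rho_+ .
\]
\item[(b)] Let treatment and outcome be binary, with all $p_{yt|z}=1/4$, and let $K=2j(2j-1)$ for an integer $j\ge1$. The sharp identified set for the ATE at $\rho=0$ is $[-1/(2j),1/(2j)]$. It is the same if every $\rho_{zz'}$ is required to be zero. The binary bounds at $\rho_{zz'}=0$ equal $[-1/2,1/2]$ for every pair.
\end{enumerate}
\end{proposition}

So at zero correlation the width is $O(K^{-1/2})$ when the average treatment shares $\Lambda_t/K$ stay away from zero, and this order is attained. No relevance condition on the instrument is needed.

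The nesting in Proposition~\ref{p:threshold} already fails with three assignments.

\begin{proposition}[Failure of Nesting]\label{p:slide}
Let $K=3$, with binary treatment and outcome. Let $p_{00|0}=p_{11|1}=p_{10|2}=0$, and let the other nine cell probabilities equal $1/3$. The feasible correlations form the interval $[-1/3,1/6]$, and the sharp identified set for the ATE is
\[
\Big[\frac{6\rho-1}9,\ \frac{6\rho+2}9\Big].
\]
\end{proposition}

Here the ATE is nonpositive at the smallest feasible correlation and nonnegative at the largest. Both ends of the range in Assumption~\ref{a3} matter.

\section{Empirical Application}\label{s:app}

\paragraph{Example (Minneapolis).}
In the Minneapolis domestic violence experiment, officers could advise ($t=0$), separate ($t=1$) or arrest ($t=2$). We use the two arms assigned to advice ($z=0$) and separation ($z=1$). All three responses occur in both arms, so the binary theorem does not apply. The counts of no re-offence and re-offence, from Table~1 of \citet{Song}, are as follows.
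\begin{center}
\begin{tabular}{lccc}
\toprule
 & Advise & Separate & Arrest\\
\midrule
$z=0$ & 69, 15 & 3, 3 & 15, 3\\
$z=1$ & 4, 1 & 62, 20 & 21, 5\\
\bottomrule
\end{tabular}
\end{center}
Let $\tau$ be the effect of separation, relative to advice, on re-offence. The figures below are plug-in values and ignore sampling error.

We have $A(\rho)=0.113+0.390\rho$ and $[A_{\min},A_{\max}]=[0,0.266]$, so the feasible correlations are $[-0.290,0.393]$. Corollary~\ref{c:nine} and Proposition~\ref{p:threshold} give
\[
L_\tau(\rho)=-0.121-\min\{A(\rho),0.063\},\qquad U_\tau(\rho)=0.276+\min\{A(\rho),0.037\}.
\]
The unrestricted interval is $[-0.184,0.312]$. Its lower end tightens for $\rho<-0.128$ and its upper end for $\rho<-0.196$. In these two arms, only a negative limit on the correlation is informative, and no value of the correlation identifies the sign.

\section{Conclusion}\label{s:end}

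The sharp ATE bounds of \citet{Tian} extend to multivalued assignments, treatments and outcomes with a single correlation parameter. Under an upper limit, the principal strata can be replaced by one convex inequality in every design. With three or more assignments, the restriction can be far stronger than its pairwise consequences, and lower limits can matter too.

Some questions remain. When $K,J\ge3$, we do not characterize the effect of a lower limit (Remark~\ref{r:limit}). Our parameter is the average \eqref{e:rho} and treats the treatments as unordered. Separate limits on the $\rho_{zz'}$ imply a limit on $\rho$, so our bounds remain valid under them but need not be sharp. We have not studied local average treatment effects or inference.

\section*{Supplementary Material}

\subsection*{S1.\quad Proofs of Theorem~\ref{t:general} and Corollary~\ref{c:fixed}}

The following rounding lemma is known \citep{Gandhi,Budish}. We include a proof to record measurability.

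\begin{lemma}\label{l:round}
Let $e$ be a nonnegative $K\times J$ matrix with row sums one and column sums $n_t$. There is a law of $(T(z))_z$, Borel in $e$, with $\Pr(T(z)=t)=e_{zt}$ and $N_t\in\{\lfloor n_t\rfloor,\lceil n_t\rceil\}$ almost surely for all $t$.
\end{lemma}

\begin{proof}
The matrix $e$ lies in the polytope
\[
\Big\{x\ge0:\ \sum_tx_{zt}=1\text{ for all }z,\quad\lfloor n_t\rfloor\le\sum_zx_{zt}\le\lceil n_t\rceil\text{ for all }t\Big\}.
\]
The incidence matrix of a bipartite graph is totally unimodular, and the bounds are integers. So every vertex is integral, and is the indicator matrix of a map $z\mapsto T(z)$ with the required counts. By Carath\'eodory's theorem, $e$ is a convex combination of affinely independent vertices. The weights define the law.

For measurability, list the finitely many affinely independent sets of indicator matrices. Take the first that lies in the polytope and has $e$ in its convex hull, and use the barycentric coordinates of $e$.
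\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
\emph{Necessity.} In a model, $e_{zt}(W)=\Pr(T(z)=t\mid W)$ is a selection rule, and $\E[N_t\mid W]=n_t$. The function $\psi$ is convex and equals $\binom x2$ at integers. Jensen's inequality and \eqref{e:count} give $A\ge A_-(Q,e)$. Also $\Pr(T(z)=T(z')=t\mid W)\le e_{zt}\wedge e_{z't}$, so $A\le A_+(Q,e)$.

\emph{Sufficiency in (a).} Draw $W$ from $Q$, and then draw the potential treatments by applying Lemma~\ref{l:round} to $e(W)$. By \eqref{e:rule} this is a model. Since $\psi$ is affine on $[\lfloor n_t\rfloor,\lceil n_t\rceil]$, Jensen's inequality is an equality for every $t$. Hence $A=A_-(Q,e)$.

\emph{Sufficiency in (b).} We construct a second model with the same $(Q,e)$ and with $A=A_+(Q,e)$. If $J=2$, take $T(z)=1\{U\le e_{z1}(W)\}$ for a single uniform variable $U$ independent of $W$. If $K=2$, give $(T(0),T(1))=(t,t)$ conditional probability $e_{0t}\wedge e_{1t}$. Then couple the two remaining measures, which have equal mass and disjoint supports, by their normalized product.

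Mixtures of the two models keep $Q$ and attain every value of $A$ in $[A_-,A_+]$. The two inequalities in (b) say that this interval meets $[A(\rho_l),A(\rho_u)]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
Take a maximizer of $\tau$ under $\rho\le r$ and an unrestricted maximizer. If the first had $\rho<r$, mixing in a little of the second would keep $\rho\le r$ and raise $\tau$. So it has $\rho=r$.
\end{proof}

\subsection*{S2.\quad Proofs for Two Assignments}

Here $K=2$, so $\sum_t\Lambda_t=2$ and $2\delta_t\le\Lambda_t$. Define the polytope
\[
\cA=\Big\{a\in\mathbb R^J:\ 0\le a_t\le\delta_t,\quad\sum_{u\ne t}a_u-a_t\le1-\Lambda_t\text{ for all }t\Big\}.
\]
A vector with $\sum_ta_t=A(\rho)$ lies in $\cA$ exactly when $\ell_t\le a_t\le\delta_t$ for all $t$.

\begin{lemma}\label{l:diag}
There is a model with $\Pr(T(0)=T(1)=t)=a_t$ for all $t$ if and only if $a\in\cA$. The largest $\tau$ among such models is $b+\Phi(a)$, where $\Phi(a)=\sum_t\int_0^{a_t}G_t(v)\,dv$.
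\end{lemma}

\begin{proof}
In a model, let $\alpha_t(B)=\Pr(T(0)=T(1)=t,\,Y(t)\in B)$. Then $\alpha_t\le\omega_t$, so $a_t\le\delta_t$. The event that exactly one potential treatment equals $t$ has probability $\Lambda_t-2a_t$ and implies $T(0)\ne T(1)$. Thus $\Lambda_t-2a_t\le1-\sum_ua_u$, and $a\in\cA$.

On the event that at least one potential treatment equals $t$, the subprobability law of $Y(t)$ is $P_{0t}+P_{1t}-\alpha_t$. Since $g_t\ge0$,
\begin{equation}\label{e:chain}
\tau=\sum_t\{m_t-\E g_t(Y(t))\}\le b+\sum_t\int g_t\,d\alpha_t\le b+\Phi(a).
\end{equation}
The last step holds because, among submeasures of $\omega_t$ of mass $a_t$, the integral is largest for one carried by the highest values of $g_t$, with a fraction of the boundary level set.

Conversely, let $a\in\cA$, and let $\alpha_t$ be these maximizing submeasures. Put $A=\sum_ta_t$, $r_t=\lambda_{0t}-a_t$ and $s_t=\lambda_{1t}-a_t$. The vectors $r$ and $s$ are nonnegative, each sums to $1-A$, and $r_t+s_t\le1-A$.

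We need a nonnegative matrix $\pi$ with zero diagonal, row sums $r$ and column sums $s$. By the max-flow min-cut theorem, one exists if the total of each set of rows is at most the total of the columns those rows may use. Two or more rows may use every column. For the single row $t$, the condition is $r_t\le1-A-s_t$, which holds.

Give stratum $(t,t)$ mass $a_t$, and draw $Y(t)$ there from $\alpha_t/a_t$. For $t\ne u$, give stratum $(t,u)$ mass $\pi_{tu}$. There draw $Y(t)$ from $(P_{0t}-\alpha_t)/r_t$ and, independently, $Y(u)$ from $(P_{1u}-\alpha_u)/s_u$. Ignore strata of mass zero. Set every other potential outcome $Y(v)$ equal to a zero of $g_v$. Summing over rows reproduces $P_{0t}$, and summing over columns reproduces $P_{1t}$. Both inequalities in \eqref{e:chain} are equalities in this model.
\end{proof}

\begin{lemma}\label{l:floor}
Let $A=A(\rho)\le1$, and let $o_t\in[0,\Lambda_t/2]$ be any numbers. Then $\sum_t\max\{\ell_t,o_t\}\le A$ if and only if $A$ is at least the right side of \eqref{e:Ao}.
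\end{lemma}

\begin{proof}
The inequality holds exactly when, for every set $S$ of treatments,
\[
\sum_{t\in S}(\Lambda_t+A-1)+2\sum_{t\notin S}o_t\le2A .
\]
If $|S|\ge2$, the left side is at most $2-|S|(1-A)\le2A$. The empty set and the singletons give the terms of \eqref{e:Ao}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
By Lemma~\ref{l:diag}, $\rho$ is feasible exactly when $\ell_t\le\delta_t$ for all $t$, $A(\rho)\le\sum_t\delta_t$, and $\sum_t\ell_t\le A(\rho)$. The first two conditions say $A(\rho)\le A_{\max}$, which implies $A(\rho)\le1$. By Lemma~\ref{l:floor} with $o=0$, the third then says $A(\rho)\ge A_{\min}$.

It remains to maximize $\Phi(a)$ subject to $\ell_t\le a_t\le\delta_t$ and $\sum_t(a_t-\ell_t)=R$. For every $\eta\ge0$,
\[
\sum_t\int_{\ell_t}^{a_t}G_t=\eta R+\sum_t\int_{\ell_t}^{a_t}(G_t-\eta)\le\eta R+\sum_t\int_{\ell_t}^{\delta_t}(G_t-\eta)_+ .
\]
Because $0\le R\le\sum_t(\delta_t-\ell_t)$, there is an $\eta\ge0$ for which the sets $\{v\in(\ell_t,\delta_t):G_t(v)>\eta\}$ have total length at most $R$, and the corresponding sets with $G_t(v)\ge\eta$ have total length at least $R$. These sets are initial segments of $(\ell_t,\delta_t)$. Choose each $a_t$ between the right ends of its two segments, with $\sum_t(a_t-\ell_t)=R$. This gives equality.
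\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:nine}]
Here $g_0(y)=y$, $g_1(y)=1-y$, and $g_t=0$ for $t\ge2$. So $b=1-\sum_z(p_{01|z}+p_{10|z})$, and $G_t$ is the indicator of $[0,o_t)$ for $t=0,1$. The second term of \eqref{e:two} is $(\ell_0\wedge o_0)+(\ell_1\wedge o_1)$. The third is $\min\{R,(o_0-\ell_0)_++(o_1-\ell_1)_+\}$. Adding them gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:threshold}]
\emph{Nesting.} We show that each $a\in\cA$ is dominated coordinatewise by a point of $\cA$ with total $A_{\max}$. If $\delta\in\cA$, take $\delta$.

Otherwise there is a $t$ with $\sum_{u\ne t}\delta_u>C:=1-\Lambda_t+\delta_t$. Consider the vectors $a'$ with
\begin{equation}\label{e:top}
a'_t=\delta_t,\qquad 0\le a'_u\le\delta_u\ \ (u\ne t),\qquad\sum_{u\ne t}a'_u=C.
\end{equation}
They meet the $t$th sum constraint of $\cA$ with equality. For $u\ne t$, the left sides of the $t$th and $u$th sum constraints add up to
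\[
2\sum_{v\ne t,u}a'_v\le\sum_{v\ne t,u}\Lambda_v=(1-\Lambda_t)+(1-\Lambda_u).
\]
So the $u$th constraint holds too, and $a'\in\cA$. Every $a\in\cA$ has $\sum_{u\ne t}a_u\le C$, and is therefore dominated by some $a'$ in \eqref{e:top}. Their common total $\delta_t+C$ must then be $A_{\max}$.

The function $\Phi$ is nondecreasing in each coordinate. Moving along the segment from $a$ to a dominating point shows that $U_\tau$ is nondecreasing in $\rho$. The same holds for $U_{-\tau}$, which proves nesting.

\emph{Threshold.} The function $\Phi$ increases strictly in $a_t$ on $[0,o_t]$ and is constant in $a_t$ afterwards. By Lemma~\ref{l:floor}, at a feasible $\rho$ there is an $a\in\cA$ with total $A(\rho)$ and $a\ge o$ exactly when $A(\rho)\ge A^\circ$. This proves the claim if $A^\circ\le A_{\max}$.

If $A^\circ>A_{\max}$, no point of $\cA$ dominates $o$. Then $\delta\notin\cA$. With $t$ and $C$ as above, $\sum_{u\ne t}o_u>C$, since otherwise some vector in \eqref{e:top} would dominate $o$. Let $a\in\cA$ have total below $A_{\max}$. Then $\sum_{u\ne t}a_u<C$, because equality would force $a_t=\delta_t$. Hence some $u\ne t$ has $a_u<o_u$, and a dominating $a'$ can be chosen with $a'_u>a_u$. This gives $\Phi(a')>\Phi(a)$. So the unrestricted bound is attained only at $A_{\max}$.
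\end{proof}

\subsection*{S3.\quad Proofs for Many Assignments}

\begin{proof}[Proof of Theorem~\ref{t:binary}]
Number the values $(0,1),(0,0),(1,0),(1,1)$ of $W$ as types $1,\dots,4$, with masses $q_i$. Depending on its treatment, a unit of type $i$ is observed in cell $i$ or in cell $i+1$, counted cyclically. Let $x_{iz}$ and $x'_{iz}$ be the masses of these two parts under assignment $z$.

Condition \eqref{e:rule} says that $x_{iz}+x'_{i-1,z}=F_{iz}-F_{i-1,z}$, where $x'_{0z}=x'_{4z}$. Its nonnegative solutions are
\[
x_{iz}=F_{iz}-\zeta_{iz},\qquad x'_{iz}=\zeta_{i+1,z}-F_{iz},
\]
with $\zeta_{iz}\in[F_{i-1,z},F_{iz}]$ for $i=1,\dots,4$ and $\zeta_{5z}=\zeta_{1z}+1$. The mass of type $i$ is $\zeta_{i+1,z}-\zeta_{iz}$. These masses are free of $z$ exactly when $\zeta_{iz}=\xi_i+\theta_z$, and we may normalize $\sum_z\theta_z=0$.

So the pairs $(Q,e)$ are described by the pairs $(\xi,\theta)$ with $\theta_z\in[\theta_z^-(\xi),\theta_z^+(\xi)]$ and $\sum_z\theta_z=0$. Such a $\theta$ exists if and only if \eqref{e:b1} holds. The ATE is $q_1-q_3=\xi_2-\xi_1+\xi_3-\xi_4$.

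The function $\binom K2-\psi(n)-\psi(K-n)$ is the linear interpolation of the concave function $n(K-n)$. It therefore equals
\[
\min_{j=0,\dots,K-1}\{(K-2j-1)n+j(j+1)\}.
\]
For type $i$, the averages of $x_{iz}$ and $x'_{iz}$ over $z$ are $u=\bar F_i-\xi_i$ and $v=\xi_{i+1}-\bar F_i$. Substituting $n=Ku/(u+v)$ and multiplying by $q_i=u+v$ gives $d(u,v)$. A type of mass zero contributes $d(0,0)=0$. Thus the left side of \eqref{e:b2} is $\binom K2-A_-$.

Finally, $\binom K2-A_+=\sum_{z<z'}\sum_i|x_{iz}-x_{iz'}|$, which is the left side of \eqref{e:b3}. Theorem~\ref{t:general} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:known}]
Identify $Q$ with the law of $Y(1)$, so that $\tau=m_1-\int g_1\,dQ$. A selection rule exists exactly when $Q\ge P_{z1}$ for all $z$, and then $e_{z1}=dP_{z1}/dQ$. If $f$ is the density of the part of $Q$ that is absolutely continuous with respect to $\mu$, this condition reads $f\ge h$.

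The quantity
\[
A_+=\sum_{z<z'}\big\{1-|P_{z1}-P_{z'1}|(\cY_1)\big\}
\]
does not depend on $Q$. It is at least $A(\rho)$, because $\rho$ is feasible. By Theorem~\ref{t:general}(b), only the condition $A_-\le A(\rho)$ remains.

We have $\psi(K-n)=\binom K2-(K-1)n+\psi(n)$. Also $n_1=1/f$ on the absolutely continuous part of $Q$, and $n_1=0$ on the singular part. So the remaining condition is $\int\varphi(f)\,d\mu\le H(\rho)$, where
\[
\varphi(f)=f\,\psi(1/f)=\max_{j=0,\dots,K-1}\Big\{j-\binom{j+1}2f\Big\}.
\]
The function $\varphi$ is convex, Lipschitz, nonincreasing, and zero for $f\ge1$. It follows that
\[
m_1-U_\tau(\rho)=\min\Big\{\int g_1f\,d\mu:\ h\le f\le1,\ \int f\,d\mu\le1,\ \int\varphi(f)\,d\mu\le H(\rho)\Big\}.
\]
Indeed, an admissible $Q$ gives the admissible function $f\wedge1$, with no larger objective. Conversely, for an admissible $f$, add the missing mass to $f\mu$ at a zero of $g_1$. This leaves the objective unchanged and cannot increase $\int\varphi(f)\,d\mu$.

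The set $\{h\le f\le1\}$ is convex and weakly compact in $L^2(\mu)$. Attach multipliers $\beta,\eta\ge0$ to the two integral constraints. The Lagrangian is affine in $(\beta,\eta)$. It is convex and norm continuous in $f$, hence weakly lower semicontinuous. Under these conditions the minimax theorem of \citet{Sion} allows the minimum over $f$ and the supremum over $(\beta,\eta)$ to be exchanged.

The inner minimum can be taken pointwise. With $n=1/f\in[1,1/h]$, the integrand is $\{g_1+\beta+\eta\psi(n)\}/n$. On $[j,j+1]$ it equals
\[
\eta j+\frac{g_1+\beta-\eta\binom{j+1}2}{n}.
\]
It therefore decreases up to $j(y)$ and is nondecreasing afterwards. Its minimum on $[1,1/h(y)]$ is attained at $n(y)$, which is measurable in $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gain}]
(a) We have $\E N_t=\Lambda_t$ and $\E[N_tY(t)]=\sum_z\int y\,dP_{zt}$. Therefore
\[
\tau_{\rm pool}-\tau=\sum_t\frac{c_t}{\Lambda_t}\operatorname{Cov}(N_t,Y(t)).
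\]
Now use $\Var Y(t)\le1/4$, the identity $\sum_t\Var N_t=K^2V(\rho)$, and the Cauchy--Schwarz inequality. The bound on $V(\rho)$ follows from $\sigma_z\le1$.

(b) Put $S=2N_1/K-1$. Then $\E S=0$, and $\rho=0$ is equivalent to $\E S^2=1/K$. The data give $\E[(1+S)Y(1)]=\E[(1-S)Y(0)]=1/2$. Hence $\tau=-\E[S\{Y(0)+Y(1)-1\}]$, and
\[
\tau^2\le\frac{\Pr(Y(0)=Y(1))}K\le\frac{1-|\tau|}K .
\]
For $K=2j(2j-1)$ this says $|\tau|\le1/(2j)$.

To attain the bound, give $W=(0,1)$ mass $1/(2j)$, and give each of $(0,0)$ and $(1,1)$ mass $(2j-1)/(4j)$. Under every assignment, treat these types with probabilities $1/2$, $1/2+j/K$ and $1/2-j/K$, respectively. Each observed cell then has probability $1/4$. The three values of $n_1$ are integers, so Lemma~\ref{l:round} gives a model with $N_1=n_1$. In this model $\tau=1/(2j)$ and
\[
\E S^2=\frac{2j-1}{2j}\Big(\frac{2j}K\Big)^2=\frac1K .
\]
A uniformly random permutation of the assignment labels makes all $\rho_{zz'}$ equal, and hence zero. Replacing $Y$ by $1-Y$ attains the lower end, and mixtures fill the interval.

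For a single pair at zero correlation, Corollary~\ref{c:nine} applies with $\ell_t=o_t=1/4$ and $R=0$. It gives the upper bound $1/2$, and symmetry gives $-1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:slide}]
Use the types from the proof of Theorem~\ref{t:binary}, and write $q_i=(1-r_i)/3$. Then $\sum_ir_i=1$ and $3\tau=r_3-r_1$. Under each assignment one cell is empty, which determines the selection rule. Three times the treated mass of each type is as follows.
\[
\begin{array}{c|ccc}
\text{type}&z=0&z=1&z=2\\\hline
1&1-r_1&0&r_4\\
2&1-r_2&r_3+r_4&r_3\\
3&r_2&r_1+r_2&1-r_3\\
4&r_1&0&1-r_4
\end{array}
\]
The entries in every row $i$ lie in $[0,1-r_i]$ exactly when $r\ge0$.

Let $s=\Pr(T(0)=T(1)=T(2))$, so that $A=1+2s$. Here $A_0=13/9$ and $\gamma=4/3$, so $s=(6\rho+2)/9$. For $K=3$ and $J=2$,
\[
\frac{A_--1}2=\E_Q\big[(n_1-2)_++(1-n_1)_+\big],\qquad
\frac{A_+-1}2=\E_Q\big[1-\max_ze_{z1}+\min_ze_{z1}\big].
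\]
Substituting the table, Theorem~\ref{t:general}(b) becomes
\[
(r_3-r_1)_++(r_2-r_4)_+\le3s\le r_2+r_3 .
\]
This forces $0\le s\le1/3$. The left inequality gives $\tau\le s$. The right one gives $3\tau\ge-r_1\ge3s-1$. For every $s\in[0,1/3]$, the two bounds are attained at $r=(0,0,3s,1-3s)$ and $r=(1-3s,3s,0,0)$, respectively. So the identified set is $[s-1/3,s]$, as claimed.
\end{proof}

\end{document}
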